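# A Short Proof of the Excess Risk Bound for Data-Dependent Random Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the theorem of Sturges, Yang, Shafaei and Lan that least square regression after the data-dependent random projection D²RP has an $O(e^{-k/n})$ empirical excess risk with probability at least 0.9. The original proof reconstructs the whole data matrix by means of a low-rank sketching theorem. We write down one projected model and bound its error by a ratio of two independent scalars. No subspace embedding, approximate matrix product or inverse Wishart moment is needed. The resulting bound is $11\,\|\beta_*\|\,\sigma_{k+1}(X)\,e^{-k/n}$, for all data and every projected dimension $k$. The same model recovers the original spectral bound without its factor $1+\varepsilon$, as well as the reconstruction theorem on which it rested.**

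***Index Terms*—random projection, least square regression, excess risk, randomized range finder**

## I. Introduction

Random projection [1] speeds up regression by replacing the features with a few random linear combinations of them [2], [3]. The combinations can be adapted to the problem by drawing them from the row space of the training data [4], [5].

Sturges, Yang, Shafaei and Lan [6] study such a method, named D²RP. Their main result [6, Theorem II.3] concerns $n$ arbitrary training instances projected to $k$ dimensions. It states that the empirical excess risk of least square regression is $O(e^{-k/n})$ with probability at least 0.9. The factor hidden in this notation is essentially the norm of the optimal model times a tail singular value of the data matrix.

Their proof is a brief reduction to a substantial result: the entire data matrix can be reconstructed from its projection with nearly optimal low-rank error [7, Lemma 4.2]. The range finder analysis of Halko, Martinsson and Tropp [8] could be substituted, but it also controls the entire matrix. Regression asks for less, since only the vector of optimal predictions has to be approximated.

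This paper approximates that vector directly. We combine the $k$ Gaussian vectors of D²RP so that $k-1$ chosen coordinates cancel, and rescale so that one more coordinate is correct. The error then lies in the tail of the spectrum, and it is small unless one standard normal variable is close to zero. The argument joins the head–tail splitting of [8] with a device of Sankar, Spielman and Teng [9]. Beyond the singular value decomposition, it uses only the rotation invariance and the bounded density of the Gaussian distribution.

The complete proof is in Sections II-A and II-B. Section III shows that the same construction also recovers both intermediate estimates used in [6].

## II. D²RP for Least Square Regression

Fix a data matrix $X\in\mathbb R^{n\times p}$ and labels $Y\in\mathbb R^n$. Algorithm 1 recalls the projection.

> **Algorithm 1** The D²RP projection [6]
>
> **Input:** data matrix $X$, projected dimension $k\ge1$
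>
> 1: Draw $W\in\mathbb R^{k\times n}$ with independent $N(0,1/k)$ entries.
>
> 2: Return $R=(WX)^T\in\mathbb R^{p\times k}$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The empirical risks before and after projection are

$$\widehat L(\beta)=\|X\beta-Y\|/\sqrt n,\qquad \widehat L_R(\tilde\beta)=\|XR\tilde\beta-Y\|/\sqrt n,$$

with minimizers $\beta_*$ and $\tilde\beta_*$. As in [6], the empirical excess risk is $\|\tilde\beta_*-\beta_*\|_P:=\widehat L_R(\tilde\beta_*)-\widehat L(\beta_*)\ge0$. By the optimality of $\tilde\beta_*$ and the triangle inequality,

$$\sqrt n\,\|\tilde\beta_*-\beta_*\|_P\le\|XR\tilde\beta-X\beta_*\|\quad\text{for every }\tilde\beta\in\mathbb R^k. \tag{1}$$

It therefore suffices to exhibit one good model $\tilde\beta$.

All our bounds are trivial for $X=0$, so assume $\rho=\operatorname{rank}(X)\ge1$. Let $X=\sum_{j\le\rho}\sigma_ju_jv_j^T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_\rho>0$. Extend the $u_j$ to an orthonormal basis of $\mathbb R^n$, and put $\sigma_j=0$ for $j>\rho$. Let $X_r$ be the sum of the terms with $j\le r$, and let

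$$\tau_r^2=\|X-X_r\|^2=\sum_{j>r}\sigma_j^2.$$

For $r\le\rho$, let $\Pi_r$ be the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_r)$.

### A. One Prediction Vector in the Projected Space

The first theorem constructs the model.

**Theorem II.1.** *Fix $\beta\in\mathbb R^p$ and $1\le r\le\min(k,\rho)$. There are a model $\tilde\beta\in\mathbb R^k$ and independent nonnegative variables $\xi,\gamma$, all functions of $W$, such that $\mathbb E\xi^2=\tau_r^2$, $\gamma^2\sim\chi^2_{k-r+1}$, and almost surely*

$$\|XR\tilde\beta-X_r\beta\|\le\|\Pi_r\beta\|\;\xi/\gamma. \tag{2}$$

*Proof.* The vector $a=\sum_{j\le r}\sigma_j^{-1}(v_j^T\beta)\,u_j$ satisfies

$$XX^Ta=X_r\beta,\qquad \sigma_r\|a\|\le\|\Pi_r\beta\|. \tag{3}$$

Fix an orthonormal basis $q_1,\dots,q_r$ of $\operatorname{span}(u_1,\dots,u_r)$ with $a=\|a\|q_1$. The matrix $G=\sqrt k\,W$ maps the orthonormal basis $q_1,\dots,q_r,u_{r+1},\dots,u_n$ to independent $N(0,I_k)$ vectors.

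Write the component of $Gq_1$ orthogonal to $Gq_2,\dots,Gq_r$ as $\gamma z$, where $\gamma$ is its length and $z$ is a unit vector. Given those $r-1$ vectors, this component is standard Gaussian in a space of dimension $k-r+1$. Hence $\gamma^2\sim\chi^2_{k-r+1}$, and $\gamma>0$ almost surely. Expanding $G^Tz$ in the basis above gives

$$G^Tz=\gamma q_1+\sum_{j>r}g_ju_j,\qquad g_j=z^TGu_j. \tag{4}$$

Given $Gq_1,\dots,Gq_r$, which determine $\gamma$ and $z$, the $g_j$ are independent $N(0,1)$ variables. So $\xi=(\sum_{j>r}\sigma_j^2g_j^2)^{1/2}$ is independent of $\gamma$, and $\mathbb E\xi^2=\tau_r^2$.

Take $\tilde\beta=\sqrt k\,\|a\|\,z/\gamma$. Since $XR=XX^TG^T/\sqrt k$, equations (3) and (4) give

$$XR\tilde\beta=X_r\beta+\frac{\|a\|}{\gamma}\sum_{j>r}\sigma_j^2g_ju_j.$$

The last sum has norm at most $\sigma_r\xi$, so (2) follows from (3). □

### B. Least Square Regression in the Projected Space

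Taking $r=k$ proves [6, Theorem II.3] with an explicit constant.

**Theorem II.2.** *For any training data $(X,Y)$ and any $k\ge1$, with probability at least 0.9 over $R$,*

$$\|\tilde\beta_*-\beta_*\|_P\;\le\;9\,\|\beta_*\|\,\frac{\|X-X_k\|}{\sqrt n}\;\le\;11\,\|\beta_*\|\,\sigma_{k+1}\,e^{-k/n}. \tag{5}$$

*If $k\ge\rho$, the excess risk is zero almost surely.*

*Proof.* Apply Theorem II.1 with $\beta=\beta_*$ and $r=\min(k,\rho)$. If $k\ge\rho$, then $X_r=X$ and $\xi=0$, so (1) gives zero excess risk.

Otherwise $r=k<\rho\le n$. Then $\gamma$ is distributed as the absolute value of a standard normal variable, so its density is at most $\sqrt{2/\pi}<0.8$. Conditioning on $\xi$ and using $\mathbb E\xi\le\tau_k$,

$$\Pr\left(\gamma<\frac{\xi}{8\tau_k}\right)\le\frac{0.8\,\mathbb E\xi}{8\tau_k}\le0.1. \tag{6}$$

Outside this event, (2) gives

$$\|XR\tilde\beta-X\beta_*\|\le8\tau_k\|\beta_*\|+\|(X-X_k)\beta_*\|\le9\tau_k\|\beta_*\|. \tag{7}$$

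With (1), this is the first inequality in (5). For the second, apply $x\le e^{x-1}$ at $x=2(1-k/n)$:

$$\frac{\tau_k^2}{n}\le\Big(1-\frac kn\Big)\sigma_{k+1}^2\le\frac e2\,e^{-2k/n}\sigma_{k+1}^2.$$

Finally, $9\sqrt{e/2}<11$. □

Three comments relate this statement to the original one.

First, the factor hidden in [6] is $(1+\varepsilon)\|\beta_*\|\sigma_{r+1}$, for a rank $r$ tied to $k$. We have $\sigma_{k+1}\le\sigma_{r+1}$ for every $r\le k$, so (5) is at least as strong up to an absolute constant. Section III-A removes that constant. The printed proof in [6] sets $r=ck/\varepsilon\ge2k$. This appears to be a slip, because the sketching lemma needs $k$ to be at least of order $r/\varepsilon$. In fact no bound proportional to $\sigma_{r+1}$ with $r>k$ can hold. For $X=\operatorname{diag}(I_{k+1},0)$ and $Y=e_1$, the columns of $XR$ span a uniformly random hyperplane of $\mathbb R^{k+1}$, which almost surely misses $Y$. The excess risk is then positive although $\sigma_{k+2}=0$. The index $k+1$ in (5) is thus the largest possible.

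Second, the spectral factor carries the content of the theorem. For $k<n$ we have $e^{-k/n}>1/e$, so $\tilde\beta=0$ in (1) already gives the bound $e\,\|X\beta_*\|\,n^{-1/2}e^{-k/n}$. For $k\ge n$ the excess risk vanishes. This observation yields the bare rate, but it shows no benefit from a decaying spectrum, and we have not relied on it.

Third, [6] asks whether the rate survives for squared loss. For the empirical risk it does. The residual $Y-X\beta_*$ is orthogonal to the columns of $X$, so (7) gives, with probability at least 0.9,

$$\widehat L_R(\tilde\beta_*)^2-\widehat L(\beta_*)^2=\frac1n\min_{\tilde\beta}\|XR\tilde\beta-X\beta_*\|^2\le121\,\|\beta_*\|^2\sigma_{k+1}^2\,e^{-2k/n}.$$

### C. Comparison with Prior Proofs

The proof in [6] bounds the right side of (1) by $\|\beta_*\|\min_Q\|XRQ-X\|$ and then invokes [7, Lemma 4.2]. Written out in full, it needs a subspace embedding theorem, an approximate matrix product theorem, and an analysis of sketched regression that combines them. Slawski [3] uses a similar reduction for data-independent projections. Here the identity (4) and the scalar estimate (6) replace all three ingredients.

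We know of no other published proof of this particular theorem. The shortest route to its spectral form that we know from existing results keeps the reduction and substitutes [8, Theorem 10.5]. That theorem rests on a deterministic bound for a random projector and on the mean of an inverse Wishart matrix. It requires $k\ge r+2$, as does its sharp form for real matrices, due to Epperly and Webber [10]. The analyses of data-dependent projection in [4] and [5] also go through [8]. Sketches without oversampling are treated in [11], using power iteration and a spectral gap, and in [12], using the exact distribution of a principal angle. Our proof needs none of these tools.

Both ideas in our proof have earlier sources. Matching the leading singular directions exactly and paying for the tail is the principle behind [8], and our $\tilde\beta$ is the pseudoinverse used there, applied to a single vector. Rotating a fixed vector to the first coordinate, and then taking the component of one Gaussian row orthogonal to the others, comes from the proof of [9, Lemma 3.2]. The averaging in (6) is as in [9, Lemma 4.2]. Our contribution is to combine them on the prediction vector, which makes matrix reconstruction unnecessary.

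## III. Two More Applications of the Construction

Neither result below is needed for Theorem II.2. Both use the elementary moment $\mathbb E\gamma^{-2}=1/(m-2)$ for $\gamma^2\sim\chi_m^2$ and $m\ge3$. By independence, the variables of Theorem II.1 satisfy

$$\mathbb E(\xi/\gamma)^2=\frac{\tau_r^2}{k-r-1}\qquad\text{when }k\ge r+2. \tag{8}$$

### A. Excess Risk with Leading Constant One

Inequality (11) of [6] bounds the excess risk by $(1+\varepsilon)\|\beta_*\|\tau_r/\sqrt n$ when $k$ is a large enough multiple of $r/\varepsilon$. Twelve extra dimensions give the same bound with $\varepsilon=0$.

**Theorem III.1.** *If $r\ge0$ and $k\ge r+12$, then with probability at least 0.9,*

$$\|\tilde\beta_*-\beta_*\|_P\le\|\beta_*\|\,\|X-X_r\|/\sqrt n.$$

*Proof.* We may assume $k<\rho$, since otherwise the excess risk is zero. Apply Theorem II.1 to $\beta_*$ with rank $s=r+1$. Since $k-s-1\ge10$, equation (8) and Markov's inequality give $\xi/\gamma\le\tau_s$ with probability at least 0.9. On that event, (2) and the Cauchy–Schwarz inequality give

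$$\begin{aligned}\|XR\tilde\beta-X\beta_*\|&\le\tau_s\|\Pi_s\beta_*\|+\sigma_s\|\beta_*-\Pi_s\beta_*\|\\&\le(\tau_s^2+\sigma_s^2)^{1/2}\|\beta_*\|=\tau_r\|\beta_*\|.\end{aligned}$$

Now use (1). □

### B. Data Reconstruction

Applying the construction to each leading singular vector recovers [6, Theorem II.2]. The expectation bound that appears along the way is the familiar one from [8, Theorem 10.5].

**Theorem III.2.** *If $r\ge1$, $\varepsilon>0$ and $k\ge r+1+5r/\varepsilon$, then with probability at least 0.9 some $Q\in\mathbb R^{k\times p}$ satisfies*

$$\|XRQ-X\|\le(1+\varepsilon)\|X-X_r\|.$$

*Proof.* Lowering $r$ to $\rho$ if necessary, assume $r\le\rho$. For $j\le r$, let $\tilde\beta_j$ be the model of Theorem II.1 for $\beta=v_j$, and put $Q=\sum_{j\le r}\tilde\beta_jv_j^T$. The $v_j$ are orthonormal, so

$$\|XRQ-X\|^2=\tau_r^2+\sum_{j\le r}\|XR\tilde\beta_j-X_rv_j\|^2.$$

By (2) and (8), the sum has mean at most $r\tau_r^2/(k-r-1)\le\varepsilon\tau_r^2/5$. By Markov's inequality, it is at most $2\varepsilon\tau_r^2$ with probability at least 0.9. The claim follows from $1+2\varepsilon\le(1+\varepsilon)^2$. □

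## IV. Conclusion and Future Work

The excess risk bound for D²RP follows from one explicit model and one bound on the normal density. The proof covers all data and all projected dimensions, reaches the best possible singular value index, and extends to empirical squared loss. It relies on the Gaussian distribution specified in Algorithm 1 and concerns training risk only. It would be interesting to find equally short arguments for sparse sketches and for the risk on unseen data.
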